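\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Hsub}{H_{\mathrm{sub}}}
\newcommand{\hd}{\mathrm{d}}
\newcommand{\tol}{\mathrm{tol}}
\newcommand{\br}{\mathbf{r}}

\begin{document}

\title[Additive Schwarz with polluted coarse grids]{Additive Schwarz preconditioning for Helmholtz problems with absorption: GMRES convergence rates for polluted coarse grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

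\begin{abstract}
We analyse GMRES, weighted by the energy inner product, with the classical two-level additive Schwarz preconditioner for piecewise-linear discretisations of $-\Delta u-(k^2+\ri\eps)u=f$, $0<\eps\lesssim k^2$. With generous overlap, the theory of Graham, Spence and Vainikko requires $k\Hsub\lesssim\eps/k^2$ for the subdomains and $kH\lesssim(\eps/k^2)^3$ for the coarse mesh. We require only that $k\Hsub$ be below a constant independent of $\eps$. On a convex domain with generous overlap and $H\sim\Hsub$, the iteration count is at most of order $(1+\mu)^{2+O(kH)}$, up to a logarithm, where $\mu=k^4H^2/\eps$ may be arbitrarily large. Putting more absorption in the preconditioner than in the problem reduces this to $(1+\mu)^{1+O((kH)^2)}$, up to logarithms. The latter bound also holds for the impedance problem with $\eps=0$, with $\mu=k^3H^2$, if the fine mesh has $k^3h^2$ small. On uniform meshes, in the limit $k\to\infty$ with $kH$ and $\eps/k^2>0$ fixed and small, we prove that the leading exponents $2$ and $1$ cannot be lowered, the second for any shift between $\eps$ and a small multiple of $k^2$.
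\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We study the iterative solution of piecewise-linear finite element discretisations of
\begin{equation}\label{eq:bvp}
-\Delta u-(k^2+\ri\eps)u=f\ \text{ in }\Omega,\qquad \partial u/\partial n-\ri\eta u=g\ \text{ on }\Gamma=\partial\Omega,
\end{equation}
for large $k$. Let $A_\eps$ be the Galerkin matrix on a mesh of diameter $h$. Let $B_{\eps'}^{-1}$ be the classical two-level additive Schwarz preconditioner assembled from $A_{\eps'}$, where $\eps'\ge\eps$, with coarse mesh diameter $H$, subdomain diameter $\Hsub$ and overlap $\delta$. The case $\eps'>\eps=0$ is a form of shifted Laplacian preconditioning \cite{EVO,GGS}.

Graham, Spence and Vainikko \cite[Theorem 5.6, Corollary 5.7]{GSV} treated $\eps'=\eps$. For $\delta\sim H$ their field-of-values estimate shows that weighted GMRES needs $O((k^2/\eps)^6)$ iterations, provided that the adjoint problem is sufficiently regular and
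\begin{equation}\label{eq:GSV}
k\Hsub\le c\,\eps/k^2,\qquad kH\le c\,(\eps/k^2)^3 .
\end{equation}
Later work, reviewed in \S\ref{sec:lit}, has relaxed conditions of this kind as far as the threshold at which the coarse discretisation starts to suffer from pollution. For piecewise-linear elements and $\eps=0$ that threshold is $H\sim k^{-3/2}$, the order already used for the fine mesh. Substantial coarsening, as in the experiments of \cite{GSV}, lies beyond it. This paper gives convergence rates in that range.

\subsection{Summary of the main results}
The main results are Theorems \ref{thm:main1}, \ref{thm:main2} and \ref{thm:lower}. We always assume $\eps'\lesssim k^2$ and $|\eta|\lesssim\Re\eta\lesssim k$. Theorem \ref{thm:main1} replaces \eqref{eq:GSV} by the single condition $k\Hsub\le c_0$, with $c_0$ independent of $\eps$, $H$ and $\delta$. It holds on any Lipschitz polygon or polyhedron and for any coarse space.

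To describe the rates, suppose that $\Omega$ is convex, $\delta\sim H\sim\Hsub$, and $kH$ is below a small constant. Put
\[
\mu=\frac{(kH)^2}{\eps/k^2},
\]
the ratio of the coarse dispersion error to the relative absorption. Up to logarithmic factors, which are given in Corollary \ref{cor:counts}, we obtain the following iteration counts.
\begin{itemize}
\item[(a)] If $\eps'=\eps>0$, then $O\big((1+\mu)^{2+C|\eta|H}\big)$ iterations suffice.
\item[(b)] If $\eps>0$, then $O\big((1+\mu)^{1+C(kH)^2}\big)$ iterations suffice for a suitable shift $\eps'\sim\eps+\min\{k^2,k^4H^2\log(2+\mu)\}$.
\item[(c)] If $\eps=0$, $\eta=k$ and $k^3h^2$ is small, then (b) holds with $\eps$ replaced by $k$ in the formulae, so that $\mu=k^3H^2$.
\end{itemize}
For example, let $H=k^{-\alpha}$ with $1<\alpha\le3/2$. For $\eps'=\eps=k$ the count is $O(k^{6-4\alpha}\log k)$, whereas \cite{GSV} needs $H\lesssim k^{-4}$ and gives $O(k^6)$. In case (c) the count is $O(k^{3-2\alpha}\log^2k)$.

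Theorem \ref{thm:lower} gives lower bounds on uniform meshes of the square, in the limit $k\to\infty$ with $kH$, $\eps/k^2>0$ and $\eps'/k^2$ fixed and small. For $\mu\ge1$ the worst-case count is $\gtrsim\mu^2$ if $\eps'=\eps$, and $\gtrsim\mu$ for every such $\eps'\ge\eps$. Hence the leading exponents in (a) and (b) are sharp, and the gain from the larger shift is real. We do not know whether the small corrections to the exponents are needed. They cost only a constant factor when $kH\log(2+\mu)\lesssim1$. We prove no lower bound for $\eps=0$.

\subsection{How the results are proved}
Instead of the field of values, we bound the resolvent of the preconditioned operator on a region joining $0$ to $\infty$ (\S\ref{sec:theory}). The convergence rate is controlled by the hyperbolic distance between these two points in the region (\S\ref{sec:gmres}). When $\eps'=\eps$, elimination of the coarse unknown gives an energy identity that is quadratic in the spectral parameter $z$. The sign of the dissipation then keeps the spectrum out of almost a half-plane for $\mu^{-1}\ll|z|\ll1$, and out of almost a quadrant for $1\ll|z|\ll\mu^{1/2}$. Each range contributes about a factor $\mu$ to the count. The lower bounds come from continuing the Bloch symbol to complex wave numbers and applying the maximum principle (\S\ref{sec:lower}).

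\subsection{Literature review}\label{sec:lit}
Schwarz theory for indefinite problems goes back to Cai and Widlund \cite{CW}. Graham and Spence \cite{GrS} made it explicit in $k$ and in the polynomial degree, and Galkowski and Spence \cite{GaS} analysed hybrid methods. Both papers essentially require quasi-optimality of the coarse Galerkin solution. So do the analyses of problem-adapted coarse spaces in \cite{HL,LXZZ}, which obtain $k$-independent counts at the price of computing special basis functions. One-level methods with impedance conditions and absorption are treated in \cite{GSZ,GoGS}.

The closest result is that of Galkowski, Spence and Tournier \cite{GST}. They prove that a hybrid method with coarse elements of degree $p$ converges in $O(\log k)$ iterations when $(kH)^{2p}$ times the norm of the solution operator is small. Beyond that threshold they observe rapid growth numerically. For $p=1$ their condition corresponds to $\mu\ll1$, and in that range our bounds are additive counterparts of theirs. They allow higher degree, variable coefficients and larger subdomains, which we do not. The contribution here is the range $\mu\gg1$, with both upper and lower bounds.

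The role of the mismatch between coarse and fine dispersion, and its interplay with damping, is known from Fourier analyses of multigrid \cite{CV,SAB,St,YT}. Our use of an elliptic projection comes from preasymptotic finite element theory \cite{Wu,ZW}. The tools from approximation theory are classical and are credited where they appear.

\section{Variational formulation}\label{sec:var}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron, and let $k\ge1$. Throughout,
\begin{equation}\label{eq:param}
0\le\eps\le\eps'\lesssim k^2,\qquad \eps'>0,\qquad |\eta|\lesssim\Re\eta\lesssim k .
\end{equation}
The condition on $\eta$ differs from the general one in \cite{GSV}. It includes both choices proposed there, $\eta=k$ and $\eta=\sqrt{k^2+\ri\eps}$, as well as $\eta=0$. Negative absorption is covered by complex conjugation. The constants $c$, $C$ and those hidden in $\lesssim$ and $\sim$ depend only on $\Omega$, on shape regularity, and on the constants in the stated hypotheses. We write
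\[
\sigma=\eps/k^2,\qquad\sigma'=\eps'/k^2,\qquad\rho=\sigma'-\sigma .
\]

Let $(u,v)_0=k^2(u,v)_{L^2(\Omega)}$ and $(u,v)_{1,k}=(\nabla u,\nabla v)_{L^2(\Omega)}+(u,v)_0$, with norms $|\cdot|_0$ and $\|\cdot\|$. Put $|v|_\Gamma^2=\Re\eta\,\|v\|^2_{L^2(\Gamma)}$. The sesquilinear form of \eqref{eq:bvp} is
\begin{equation}\label{eq:a}
a(u,v)=(u,v)_{1,k}-(2+\ri\sigma)(u,v)_0-\ri\eta(u,v)_{L^2(\Gamma)} .
\end{equation}
Let $a'$ be the same form with $\sigma'$ in place of $\sigma$, so that $a=a'+\ri\rho(\cdot,\cdot)_0$. The multiplicative trace inequality \cite{Gr} gives
\begin{equation}\label{eq:trace}
\|v\|^2_{L^2(\Gamma)}\lesssim\|v\|_{L^2(\Omega)}\|v\|,\qquad |v|_\Gamma^2\lesssim|v|_0\|v\| .
\end{equation}
Thus $a$ and $a'$ are uniformly bounded in $\|\cdot\|$. Moreover
\begin{equation}\label{eq:diss}
-\Im a(v,v)=\sigma|v|_0^2+|v|_\Gamma^2,\qquad \|v\|^2\le\Re a(v,v)+C\big(|v|_0^2+|v|_\Gamma^2\big),
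\end{equation}
and likewise for $a'$. In particular $|a(v,v)|\gtrsim\sigma\|v\|^2$ and $|a'(v,v)|\gtrsim\sigma'\|v\|^2$.

Let $\cV^h$ be the space of continuous piecewise-linear functions on a shape-regular simplicial mesh of diameter $h$. The matrices of $a$, $a'$ and $(\cdot,\cdot)_{1,k}$ in the nodal basis are $A_\eps$, $A_{\eps'}$ and $D_k$. The next definition takes account of energy lost through the boundary.

\begin{definition}\label{def:eff}
A positive number $\sigma_*\ge\sigma$ is an \emph{effective absorption} if $\sigma_*|u|_0\le|g|_0$ whenever $u,g\in\cV^h$ satisfy $a(u,v)=(g,v)_0$ for all $v\in\cV^h$.
\end{definition}

If $\eps>0$, then $\sigma_*=\sigma$ is an effective absorption by \eqref{eq:diss}. For $\eps=0$ see Lemma \ref{lem:fine}.

\section{Domain decomposition}\label{sec:dd}

Let $\Omega_1,\dots,\Omega_N$ be an overlapping cover of $\Omega$ by unions of fine elements, with diameters at most $\Hsub$. Let $\cV_\ell$ consist of the functions in $\cV^h$ supported in $\overline{\Omega_\ell}$. As in \cite[\S3]{GSV}, we assume that each subdomain meets a bounded number of others, that there is a subordinate partition of unity $\{\chi_\ell\}$ with $|\nabla\chi_\ell|\lesssim\delta^{-1}$, and that the Friedrichs inequality
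\begin{equation}\label{eq:fried}
\|v_\ell\|_{L^2(\Omega)}\lesssim\Hsub\|\nabla v_\ell\|_{L^2(\Omega)},\qquad v_\ell\in\cV_\ell,\quad \ell\ge1,
\end{equation}
holds. The coarse space $\cV_0$ is any subspace of $\cV^h$ with a real basis. With $R_\ell^T$ the matrix of the inclusion $\cV_\ell\subset\cV^h$, the preconditioner is
\[
B_{\eps'}^{-1}=\sum_{\ell=0}^NR_\ell^T(R_\ell A_{\eps'}R_\ell^T)^{-1}R_\ell .
\]
The matrix $B_{\eps'}^{-1}A_\eps$ represents the operator $Q=\sum_{\ell=0}^NQ_\ell$, where $Q_\ell u\in\cV_\ell$ solves
\begin{equation}\label{eq:Ql}
a'(Q_\ell u,v_\ell)=a(u,v_\ell)\qquad\text{for all }v_\ell\in\cV_\ell .
\end{equation}

Two numbers describe the decomposition. The first is any $\kappa\ge1$ such that each $v\in\cV^h$ has a splitting
\begin{equation}\label{eq:split}
v=\sum_{\ell=0}^Nv_\ell,\qquad v_\ell\in\cV_\ell,\qquad\sum_{\ell=0}^N\|v_\ell\|^2\le\kappa\|v\|^2 .
\end{equation}
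For the second, let $v^\perp$ be the component of $v$ that is $(\cdot,\cdot)_{1,k}$-orthogonal to $\cV_0$. Let $\beta\in(0,1]$ be any number such that
\begin{equation}\label{eq:beta}
|v^\perp|_0^2\le\beta\|v^\perp\|^2\qquad\text{for all }v\in\cV^h .
\end{equation}

One can always take $\beta=1$ and, by interpolating $\chi_\ell v$, $\kappa\lesssim1+(k\delta)^{-2}$. Suppose now that $\cV_0$ is the piecewise-linear space on a shape-regular coarse mesh of diameter $H\lesssim\Hsub$. For the shape-regular subdomains of \cite{GSV}, one has $\kappa\lesssim1+H/\delta$ by \cite[Lemma 4.1]{GSV}. If $\Omega$ is convex, one can take $\beta\lesssim(kH)^2$. Indeed, the solution $\psi$ of the homogeneous Neumann problem for $(-\Delta+k^2)\psi=v^\perp$ satisfies $|\psi|_{H^2}+k\|\psi\|\lesssim\|v^\perp\|_{L^2}$ \cite{Gr}, and the Aubin--Nitsche argument gives $\|v^\perp\|_{L^2}\lesssim H\|v^\perp\|$.

By the \emph{standard setting} we mean this last situation, with $\Omega$ convex, $\delta\sim H\sim\Hsub$ and $kH$ small. There we take $\kappa\sim1$ and $(k\Hsub)^2\le\beta\sim(kH)^2$.

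\begin{lemma}\label{lem:crude}
We have $\|Q\|\lesssim1/\sigma'$, and $Q$ is invertible if $A_\eps$ is. If $\sigma>0$, then $\|Q^{-1}\|\lesssim\kappa/(\sigma^2\sigma')$.
\end{lemma}

\begin{proof}
By finite overlap, \eqref{eq:diss} for $a'$, and \eqref{eq:Ql},
\[
\sigma'\|Qu\|^2\lesssim\sigma'\sum_\ell\|Q_\ell u\|^2\lesssim\Big|\sum_\ell a'(Q_\ell u,Q_\ell u)\Big|=|a(u,Qu)|\lesssim\|u\|\|Qu\| .
\]
By \eqref{eq:split}, it follows that $|a(u,v)|^2=|\sum_\ell a'(Q_\ell u,v_\ell)|^2\lesssim(\kappa/\sigma')\|v\|^2\|u\|\|Qu\|$. This gives invertibility. Taking $v=u$ gives the last bound.
\end{proof}

\section{Resolvent theory of the additive Schwarz method}\label{sec:theory}

In this section $k\Hsub\le c_0$, with $c_0$ sufficiently small. We put
\[
\theta=|\eta|\Hsub+\eps'\Hsub^2\lesssim k\Hsub,\qquad Y(x)=\beta^{1/2}|x|_0+\beta^{1/4}|x|_\Gamma .
\]

\begin{lemma}\label{lem:perp}
For $x,v\in\cV^h$,
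\[
|a(x,v^\perp)-(x^\perp,v^\perp)_{1,k}|+|a(v^\perp,x)-(v^\perp,x^\perp)_{1,k}|\lesssim Y(x)\|v^\perp\| .
\]
The same holds for $a'$.
\end{lemma}

\begin{proof}
By \eqref{eq:beta} and \eqref{eq:trace}, $|v^\perp|_0\le\beta^{1/2}\|v^\perp\|$ and $|v^\perp|_\Gamma\lesssim\beta^{1/4}\|v^\perp\|$. Insert these in \eqref{eq:a} and use $|\eta|\lesssim\Re\eta$.
\end{proof}

Fix $z\in\mathbb C\setminus\{0,1\}$ and $u\in\cV^h$, and define $f\in\cV^h$ by $(z-Q)u=zf$. An estimate $\|u\|\le M\|f\|$ for all $u$ shows that $z$ is not an eigenvalue and that $\|z(z-Q)^{-1}\|\le M$. Set
\[
u_\ell=z^{-1}Q_\ell u,\qquad w=\sum_{\ell\ge1}u_\ell,\qquad x=u-zu_0 .
\]
Then $u=u_0+w+f$, and
\begin{equation}\label{eq:x}
x=(1-z)u+z(w+f),\qquad x^\perp=w^\perp+f^\perp .
\end{equation}
We use the quantities
\[
E^2=\sum_{\ell\ge1}\|u_\ell\|^2,\qquad F=\|f\|,\qquad F'=F+\rho k\Hsub|u|_0,
\]
\[
G=\sum_{\ell\ge1}a'(u_\ell,u_\ell),\qquad\lambda=1+\frac{a'(w,w)}{G},\qquad\Lambda=Gz(\lambda-z),
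\]
with $\lambda=1$ and $\arg G=0$ if $E=0$. Finally, define the antilinear functional
\begin{equation}\label{eq:L}
\cL(v)=a(u,v)-za'(u_0,v)=a'(x,v)+\ri\rho(u,v)_0 .
\end{equation}

\begin{lemma}[Elimination of the coarse unknown]\label{lem:elim}\
\begin{itemize}
\item[(i)] $\|w\|\lesssim E$, $|w|_0\lesssim k\Hsub E$, $|G|\sim E^2$, $\Re\lambda\ge3/4$, $|\lambda|\lesssim1$, and
$|\arg G|+|\arg\lambda|\le C_1\theta\le\pi/64$.
\item[(ii)] $\cL(v)=\cL(v^\perp)$ for all $v\in\cV^h$, and $|\cL(w)-\Lambda|\lesssim|z|EF'$.
\item[(iii)] If $|z|\le1/2$, then for all $v\in\cV^h$
\[
|\cL(v)|\lesssim\kappa^{1/2}|z|(E+F')\|v^\perp\|,\qquad\text{and}\qquad E\lesssim\kappa^{1/2}\|w^\perp\|+F' .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The bounds on $w$ follow from finite overlap and \eqref{eq:fried}, and hold for any sum of local functions. By \eqref{eq:trace}, both $\|w\|^2_{L^2(\Gamma)}$ and $\sum_{\ell\ge1}\|u_\ell\|^2_{L^2(\Gamma)}$ are $\lesssim\Hsub E^2$. Hence
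\[
|G-E^2|+\big|a'(w,w)-\|w\|^2\big|\lesssim k\Hsub E^2,\qquad|\Im G|+|\Im a'(w,w)|\lesssim\theta E^2 .
\]
The remaining claims follow when $c_0$ is small.

(ii) By \eqref{eq:Ql}, $a(u,v_\ell)=za'(u_\ell,v_\ell)$ for all $\ell\ge0$ and $v_\ell\in\cV_\ell$. So $\cL$ vanishes on $\cV_0$. For $\ell\ge1$, substituting $u_0=u-w-f$ and $a'(u,\cdot)=a(u,\cdot)-\ri\rho(u,\cdot)_0$ in \eqref{eq:L} gives
\begin{equation}\label{eq:Lloc}
\cL(v_\ell)=z\big[(1-z)a'(u_\ell,v_\ell)+a'(w+f,v_\ell)+\ri\rho(u,v_\ell)_0\big].
\end{equation}
Take $v_\ell=u_\ell$ and sum to obtain $\cL(w)=\Lambda+za'(f,w)+\ri\rho z(u,w)_0$. Now use (i).

(iii) For the first bound, split $v^\perp$ as in \eqref{eq:split} and sum \eqref{eq:Lloc}. For the second, $|\Lambda|\gtrsim|z|E^2$ by (i). So (ii) and the first bound with $v=w$ give $E^2\lesssim(E+F')(\kappa^{1/2}\|w^\perp\|+F')$.
\end{proof}

For a domain $U$ in the Riemann sphere that omits at least three points, $\hd_U$ denotes the hyperbolic distance. It is normalised so that the distance from $0$ to $q\in(0,1)$ in the unit disc is $\log\frac{1+q}{1-q}$. It is conformally invariant and decreases when $U$ is enlarged. In a sector with vertex $0$ and opening $\pi/\nu$, $1\le\nu\le3$, the map $z\mapsto z^\nu$ shows that
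\begin{equation}\label{eq:sector}
\hd(z_1,z_2)\le\nu\big|\log|z_1/z_2|\big|+C
\end{equation}
for points whose arguments stay a fixed distance from those of the two sides. All domains below omit a neighbourhood of $z=1$.

\begin{theorem}[Resolvent bound for equal shifts]\label{thm:res1}
Let $\eps'=\eps>0$, $\mu=\beta/\sigma$ and $K=\kappa(1+\mu)^2$. There is a domain $U$, containing $0$ and $\infty$ and no eigenvalue of $Q$, such that
\[
e^{\hd_U(0,\infty)}\lesssim K^{1+C\theta},\qquad\sup_{z\in U}\|z(z-Q)^{-1}\|\lesssim K^2\big(1+\beta^{1/2}/\sigma\big).
\]
\end{theorem}

\begin{proof}
Here $\rho=0$, $F'=F$ and $\cL=a(x,\cdot)$. The point $z=0$ is covered by Lemma \ref{lem:crude}.

\emph{Step 1: estimates for $x$.} Since $a(x,x)=a(x,x^\perp)$, Lemma \ref{lem:perp} gives
\[
\big|a(x,x)-\|x^\perp\|^2\big|\lesssim Y(x)\|x^\perp\| .
\]
Put $X^2=-\Im a(x,x)\ge0$. Then $X^2\lesssim Y(x)\|x^\perp\|$, while $Y(x)^2\lesssim(\mu+\beta^{1/2})X^2$ by \eqref{eq:diss}. Therefore
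\[
Y(x)\lesssim(\mu+\beta^{1/2})\|x^\perp\|,\qquad X^2\lesssim(\mu+\beta^{1/2})\|x^\perp\|^2 .
\]
Also $\|x^\perp\|^2\lesssim|a(x,x)|+Y(x)^2$. With Lemma \ref{lem:perp} we deduce, for all $v\in\cV^h$,
\begin{equation}\label{eq:two}
\|x^\perp\|^2\lesssim(1+\mu)|a(x,x)|,\qquad|a(x,v)|\lesssim(1+\mu)\|x^\perp\|\|v^\perp\| .
\end{equation}
By \eqref{eq:diss}, $\|x\|^2\lesssim|a(x,x)|+X^2/\sigma$, and so
\begin{equation}\label{eq:xnorm}
\|x\|\lesssim(1+\beta^{1/2}/\sigma)\|x^\perp\|\lesssim(1+\beta^{1/2}/\sigma)(E+F).
\end{equation}

\emph{Step 2: the region.} Let $\vartheta=C_1\theta+\pi/(64K)\le\pi/32$, and define the convex cones
\[
S=\{\vartheta<\arg z<\pi-\vartheta\},\qquad S'=\{(\pi+\vartheta)/2<\arg z<\pi-\vartheta/2\}.
\]
Choose a constant $L$ such that $Le^{3\pi\ri/4}-\lambda\in S'$ for every $\lambda$ allowed by Lemma \ref{lem:elim}(i). Let $r=c/(\kappa(1+\mu))\le1/8$ and $R=C(1+\mu)^{1/2}\ge L+2$, with $c$ small and $C$ large. Let $U$ be the union of
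\begin{gather*}
U_1=\{|z|<r\},\qquad U_2=\{-1/z\in4\ri+S\},\qquad U_3=\{|\arg z-3\pi/4|<\pi/8\},\\
U_4=Le^{3\pi\ri/4}+S',\qquad U_5=\{|z|>R\}\cup\{\infty\}.
\end{gather*}
We have $|z|<1/4$ on $U_1\cup U_2$ and $\Re z<0$ on $U_3\cup U_4$. Hence $|1-z|\sim|\lambda-z|\sim1+|z|$ on $U$.

We claim that
\begin{equation}\label{eq:sign}
\Im\Lambda\gtrsim|\Lambda|/K\qquad\text{for }z\in U_2\cup U_3\cup U_4 .
\end{equation}
We may assume $E>0$. On $U_2$ write
\[
-\frac1\Lambda=\frac1{G\lambda}\Big(-\frac1z-\frac1{\lambda-z}\Big).
\]
The bracket lies in $S$, because $|\lambda-z|^{-1}\le2$ and $S$ contains the closed disc of radius $2$ about $4\ri$. On $U_4$ both $z$ and $z-\lambda$ lie in $S'$, so $\Lambda/G=-z(z-\lambda)\in S$. On $U_3$ we have $5\pi/8<\arg(z-\lambda)\le\pi+\pi/64$, so again $\Lambda/G\in S$. In each case Lemma \ref{lem:elim}(i) shows that $\arg\Lambda$ lies in $(0,\pi)$, at distance at least $\pi/(64K)$ from the endpoints. This proves \eqref{eq:sign}.

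\emph{Step 3: the resolvent.} We show that $E\lesssim K^2F$ for $z\in U$. We may assume $E>C\kappa^{1/2}F$ with $C$ large. Then $\|x^\perp\|\lesssim E$, and for $|z|\le1/2$ Lemma \ref{lem:elim}(iii) gives $E\lesssim\kappa^{1/2}\|x^\perp\|$. Since $a(x,x)=\cL(w)+\cL(f)$, Lemma \ref{lem:elim}(ii) and \eqref{eq:two} yield
\[
|a(x,x)-\Lambda|\lesssim(1+\mu+|z|)EF .
\]
It therefore suffices to prove that
\begin{equation}\label{eq:gap}
|a(x,x)-\Lambda|\gtrsim(1+\mu+|z|)E^2/K^2 .
\end{equation}
On $U_1$, \eqref{eq:two} gives $|a(x,x)|\gtrsim E^2/(\kappa(1+\mu))=(1+\mu)E^2/K$. This dominates $|\Lambda|\lesssim rE^2$ by the choice of $r$. On $U_5$, $|\Lambda|\gtrsim|z|^2E^2$ dominates $|a(x,x)|\lesssim(1+\mu)E^2$ by the choice of $R$. At the remaining points of $U$ we have $|z|\ge r\sim(1+\mu)/K$. Since $\Im a(x,x)\le0$, \eqref{eq:sign} gives
\[
|a(x,x)-\Lambda|\ge\Im\Lambda\gtrsim|z|(1+|z|)E^2/K .
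\]
Thus \eqref{eq:gap} holds in all cases. By \eqref{eq:x}, $\|u\|\lesssim\|x\|+E+F$, and \eqref{eq:xnorm} gives the resolvent bound.

\emph{Step 4: the distance.} Take the points of modulus $0$, $r/2$, $1/16$, $L+1$, $2R$, $\infty$ on the ray $\arg z=3\pi/4$. The five consecutive pairs lie in $U_1,\dots,U_5$ respectively. The first, third and fifth pairs are at bounded distance. Put $\nu=\pi/(\pi-2\vartheta)$. The map $z\mapsto-1/z-4\ri$ sends the second pair to points of $S$ with arguments in $[\pi/8,\pi/4]$. By \eqref{eq:sector} their distance is at most $\nu\log(1/r)+C$. The fourth pair lies on the bisector of $U_4$, which has opening $\pi/(2\nu)$, so its distance is at most $2\nu\log R+C$. Hence $e^{\hd_U(0,\infty)}\lesssim(R^2/r)^\nu\lesssim K^\nu$. Finally, $\nu\le1+C_1\theta+1/K$ and $K^{1/K}\le2$.
\end{proof}

\begin{theorem}[Resolvent bound for a larger shift]\label{thm:res2}
Let $\kappa\lesssim1$ and let $\sigma_*$ be an effective absorption. There are constants $c_*,C_*>0$ such that, if
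\begin{equation}\label{eq:shift}
(k\Hsub)^2\le\beta\le c_*,\qquad\sigma'\ge2\sigma_*+C_*\beta,
\end{equation}
then there is a domain $U$, containing $0$ and $\infty$ and no eigenvalue of $Q$, with
\[
e^{\hd_U(0,\infty)}\lesssim(\sigma'/\sigma_*)^{1+C\beta/\sigma'},\qquad\sup_{z\in U}\|z(z-Q)^{-1}\|\lesssim1/\sigma_* .
\]
\end{theorem}

\begin{proof}
We have $\rho\sim\sigma'$ and $\rho\ge\max\{\sigma_*,C_*\beta\}$, and this is all we use of the second condition in \eqref{eq:shift}. Replace $\beta$ by $\max\{\beta,c\sigma_*\}$, with $c$ small enough to preserve these facts and $\beta\le c_*$. This changes the claimed distance bound by a bounded factor, since $y^{1/y}\le2$ for $y\ge1$. So we may assume $\beta\gtrsim\sigma_*$. The point $z=0$ is again covered by Lemma \ref{lem:crude}. Write $Y=Y(x)$ and $Z=Y+\beta^{-1/2}F$.

\emph{Step 1: the local components.} Let
\[
W=\{|z|<c_1\}\cup\{|\arg(-z)|<\pi/8\}\cup\{|z|>1/c_1\}\cup\{\infty\},
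\]
where $c_1\le1/2$ is a small constant. We show that $E\lesssim Y+F$ on $W$. There $|1-z|\sim1+|z|$, so \eqref{eq:x} gives
\begin{equation}\label{eq:Fp}
F'+\beta^{1/2}|u|_0\lesssim Y/(1+|z|)+\beta E+F .
\end{equation}
By \eqref{eq:L} and Lemma \ref{lem:perp},
\begin{equation}\label{eq:Lperp}
|\cL(v)-(x^\perp,v^\perp)_{1,k}|\lesssim(Y+\beta E+F)\|v^\perp\| .
\end{equation}
Take $v=w$ and use Lemma \ref{lem:elim}(ii) to obtain
\begin{equation}\label{eq:real}
\big|\|w^\perp\|^2-\Lambda\big|\lesssim E\big[Y+(1+|z|)(\beta E+F)\big].
\end{equation}
If $|z|<c_1$, then $|\Lambda|\lesssim c_1E^2$. Lemma \ref{lem:elim}(iii), \eqref{eq:Fp} and \eqref{eq:real} then give
\[
E^2\lesssim(c_1+\beta)E^2+E(Y+F)+(Y+F)^2 .
\]
At the other points of $W$ the left-hand side of \eqref{eq:real} is $\gtrsim(1+|z|)^2E^2$, with a constant depending on $c_1$. For $|z|>1/c_1$ this holds because $\Lambda$ dominates. In the sector it holds because $|\arg(-\Lambda)|\le\pi/4+\pi/64$. Fixing first $c_1$ and then $c_*$ small proves $E\lesssim Y+F$.

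\emph{Step 2: an equation for $x$.} Put $\zeta=z/(z-1)$. On $W$ we have $|\zeta|\sim\min\{|z|,1\}$. Use Lemma \ref{lem:elim}(iii) for $|z|\le1/2$, and \eqref{eq:Lperp} otherwise, to get $|\cL(v)|\lesssim|\zeta|(Y+F)\|v^\perp\|$. By \eqref{eq:x}, $u=(1-\zeta)x+\zeta(w+f)$, so
\[
\cL(v)=a(x,v)-\ri\rho\zeta(x,v)_0+\ri\rho\zeta(w+f,v)_0 .
\]
Since $|w+f|_0\lesssim\beta^{1/2}Z$, we conclude that
\begin{equation}\label{eq:xeq}
|a(x,v)-\ri\rho\zeta(x,v)_0|\lesssim|\zeta|\,Z\,\big(\|v^\perp\|+\beta^{1/2}|v|_0\big),\qquad v\in\cV^h .
\end{equation}
For $v=x$ the right-hand side is $\lesssim|\zeta|Z^2$, and the imaginary part gives
\begin{equation}\label{eq:imag}
(\sigma+\rho\Re\zeta)|x|_0^2+|x|_\Gamma^2\le C|\zeta|Z^2 .
\end{equation}

\emph{Step 3: two regions on which $Y\le Z/2$.} First let $z\in W$ satisfy $\rho\Re\zeta>C_2\beta|\zeta|$. Then \eqref{eq:imag} gives $Y\lesssim(C_2^{-1/2}+\beta^{1/4})Z$. So $Y\le Z/2$ if $C_2$ is large and $c_*$ is small. We fix $C_*=2C_2\ge1$.

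Next let $|\zeta|<r:=c_2\sigma_*/\rho\le c_2$, with $c_2$ so small that this disc lies in $W$. Let $\varphi\in\cV^h$ solve $a(v,\varphi)=(v,x)_0$ for all $v\in\cV^h$. By Definition \ref{def:eff} and duality, $|\varphi|_0\le|x|_0/\sigma_*$. By \eqref{eq:diss}, $|\varphi|_\Gamma^2\le|x|_0^2/\sigma_*$. Testing with $\varphi^\perp$ and using Lemma \ref{lem:perp} gives $\|\varphi^\perp\|\lesssim\beta^{1/2}|x|_0+Y(\varphi)$. As $\sigma_*\lesssim\beta\le\beta^{1/2}$, it follows that
\[
\|\varphi^\perp\|+\beta^{1/2}|\varphi|_0\lesssim\beta^{1/2}|x|_0/\sigma_* .
\]
Now \eqref{eq:xeq} with $v=\varphi$ yields
\[
|x|_0^2=a(x,\varphi)\le c_2|x|_0^2+Cc_2\rho^{-1}\beta^{1/2}Z|x|_0 .
\]
Hence $\beta|x|_0^2\le\rho|x|_0^2\lesssim c_2^2Z^2$, and then $|x|_\Gamma^2\lesssim c_2Z^2$ by \eqref{eq:imag}. So $Y\le Z/2$ for $c_2$ small.

In both regions $Z\le2\beta^{-1/2}F$, and hence $|x|_0\lesssim F/\beta$. By \eqref{eq:diss} and \eqref{eq:xeq}, $\|x\|\lesssim|x|_0+Z$. Therefore $\|u\|\lesssim\|x\|+E+F\lesssim F/\beta\lesssim F/\sigma_*$.

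\emph{Step 4: the distance.} In the variable $\zeta$, the points $z=0,\infty$ become $0,1$, and $W$ is a fixed neighbourhood of $[0,1]$. Define $\vartheta\in(0,\pi/6]$ by $\sin\vartheta=C_2\beta/\rho$, and put $\nu=\pi/(\pi-2\vartheta)\le1+C\beta/\sigma'$. Let $U$ be the component containing $[0,1]$ of
\[
\{\zeta\in W:\ |\zeta|<r\ \text{ or }\ |\arg\zeta|<\pi/2-\vartheta\}.
\]
The distances from $0$ to $r/2$ and from $c_2/2$ to $1$ are bounded. The map $\zeta\mapsto(\zeta/c_2)^\nu$ takes $\{|\zeta|<c_2,\ |\arg\zeta|<\pi/2-\vartheta\}$ onto a half-disc that contains the disc with diameter $(0,1)$. So the distance from $r/2$ to $c_2/2$ is at most $\nu\log(\rho/\sigma_*)+C$.
\end{proof}

To apply Theorem \ref{thm:res2} without absorption we need a stability estimate for the fine problem. It is essentially due to Wu \cite{Wu}, and we include a short proof.

\begin{lemma}\label{lem:fine}
If $\Omega$ is convex, $\eps=0$, $\eta=k$ and $k^3h^2$ is sufficiently small, then there is an effective absorption $\sigma_*\sim1/k$.
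\end{lemma}

\begin{proof}
Let $u,g$ be as in Definition \ref{def:eff}, and let $\varphi\in H^1(\Omega)$ solve $a(v,\varphi)=(v,u)_0$ for all $v\in H^1(\Omega)$. On convex domains the solution operator of the impedance problem is bounded from $L^2(\Omega)$ to $(H^1(\Omega),\|\cdot\|)$, uniformly in $k\ge1$ \cite{Me,CF}. Thus $\|\varphi\|\lesssim k|u|_0$. By \eqref{eq:diss}, $|\varphi|_\Gamma^2\lesssim k|u|_0^2$ and $|u|_\Gamma^2\le|g|_0|u|_0$.

Lemma \ref{lem:perp} holds with $(H^1(\Omega),\cV^h)$ in place of $(\cV^h,\cV_0)$ and with $\beta\sim(kh)^2$. For this pair of spaces, testing with $\varphi^\perp$ gives $\|\varphi^\perp\|\lesssim k^{1/2}|u|_0$. Then
\[
|u|_0^2=(g,\varphi-\varphi^\perp)_0+a(u,\varphi^\perp)\lesssim\Big(k|g|_0+(k^3h^2)^{1/2}|u|_0+(k|g|_0|u|_0)^{1/2}\Big)|u|_0,
\]
and so $|u|_0\lesssim k|g|_0$.
\end{proof}

\section{Matrices and convergence of GMRES}\label{sec:gmres}

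Let $\cP_m$ be the set of polynomials of degree at most $m$ with $p(0)=1$, and put
\[
\cG_m=\min_{p\in\cP_m}\|p(Q)\|=\min_{p\in\cP_m}\|p(B_{\eps'}^{-1}A_\eps)\|_{D_k}.
\]
The residuals of left-preconditioned GMRES in the $D_k$ inner product, without restarts, satisfy $\|\br^m\|_{D_k}\le\cG_m\|\br^0\|_{D_k}$. Since $A_\eps B_{\eps'}^{-1}=(B_{\eps'}^{-1}A_\eps)^T$, the same bound holds for right preconditioning in the $D_k^{-1}$ inner product. On a quasi-uniform mesh with $kh\lesssim1$, the condition number of $D_k$ is $O((kh)^{-2})$. Both bounds then hold for Euclidean GMRES with an extra factor $C/(kh)$, as observed in \cite{GoGS}.

The next lemma combines the Euler summation approach to iterative methods \cite{NV} with Babenko's multipliers for bounded analytic functions \cite{Ba}.

\begin{lemma}\label{lem:poly}
Let $U$ be a hyperbolic domain containing $0$ and $\infty$ and no eigenvalue of $Q$. If $\|z(z-Q)^{-1}\|\le M$ on $U$, then
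$\cG_m\le2M\exp\big(-m\,e^{-\hd_U(0,\infty)}\big)$.
\end{lemma}

\begin{proof}
Let $q=\tanh(\hd_U(0,\infty)/2)\le1-e^{-\hd_U(0,\infty)}$. There is a covering map $\psi$ from the unit disc to $U$ with $\psi(0)=\infty$ and $\psi(q)=0$. The function
\[
\mathcal F(\zeta)=\big(I-Q/\psi(\zeta)\big)^{-1}=\sum_{j\ge0}\pi_j(Q)\zeta^j
\]
is holomorphic in the disc, is bounded by $M$, and vanishes at $q$. Since $1/\psi(0)=0$, each $\pi_j$ is a polynomial of degree at most $j$, with $\pi_0=1$ and $\pi_j(0)=0$ for $j\ge1$.

Put $n=m+1$. The Poisson integral at $q$ of the boundary values of $\zeta^{-n}\mathcal F(\zeta)$ equals $\sum_jq^{|j-n|}\pi_j(Q)$ and has norm at most $M$. Multiply it by $q^n$ and subtract the result from $\mathcal F(q)=0$. This gives
\[
\|p(Q)\|\le Mq^n,\qquad p=\sum_{j=0}^m(q^j-q^{2n-j})\pi_j,\qquad p(0)=1-q^{2n}.
\]
If $q^n\le1/2$, use $p/p(0)$. Otherwise use the constant polynomial $1$ and $M\ge1$. In both cases $\cG_m\le2Mq^n$.
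\end{proof}

Lemma \ref{lem:poly}, applied to Theorems \ref{thm:res1} and \ref{thm:res2}, proves the two upper bounds. In both we assume \eqref{eq:param} and the hypotheses on the subdomains in \S\ref{sec:dd}, and $\kappa$, $\beta$ are as in \eqref{eq:split}, \eqref{eq:beta}.

\begin{theorem}[Main result for equal shifts]\label{thm:main1}
There are constants $c_0,c,C>0$ such that, if $\eps'=\eps>0$ and $k\Hsub\le c_0$, then for all $m$
\[
\cG_m\le CK^2\Big(1+\frac{\beta^{1/2}k^2}{\eps}\Big)\exp\Big(-\frac{c\,m}{K^{1+C\theta}}\Big),
\]
where $K=\kappa(1+\beta k^2/\eps)^2$ and $\theta=|\eta|\Hsub+\eps\Hsub^2$.
\end{theorem}

\begin{theorem}[Main result for a larger shift]\label{thm:main2}
Let $\eps\ge0$, let $\kappa\lesssim1$, let $\sigma_*$ be an effective absorption, and assume \eqref{eq:shift}. Then for all $m$
\[
\cG_m\le\frac C{\sigma_*}\exp\Big(-c\,m\,(\sigma_*/\sigma')^{1+C\beta/\sigma'}\Big).
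\]
\end{theorem}

To compare with \cite{GSV} for general overlap, take $\kappa\sim1+H/\delta$ and $\beta\sim(kH)^2$. The hypotheses of \cite[Corollary 5.7]{GSV} imply $\theta\lesssim1/\kappa$ and $\beta^{1/2}\lesssim\sigma$. Under them, Theorem \ref{thm:main1} reaches a relative residual $\tol\le1/2$ in $O(\kappa\log(\kappa/\tol))$ iterations, in place of $O(\kappa^2(k^2/\eps)^6\log(1/\tol))$.

\begin{corollary}[Iteration counts]\label{cor:counts}
Consider the standard setting with $kH$ sufficiently small, and let $0<\tol\le1/2$. Then $\cG_m\le\tol$ in each of the following cases.
\begin{itemize}
\item[(a)] $\eps'=\eps>0$, $\mu=k^4H^2/\eps$, and
\[
m\ge C(1+\mu)^{2+C|\eta|H}\log\frac{2+k^3H/\eps}{\tol}.
\]
\item[(b)] $\eps>0$, $\sigma_*=\eps/k^2$, $\mu=(kH)^2/\sigma_*$, $\sigma'=2\sigma_*+\min\{1,C_*\beta\log(e+\mu)\}$, and
\[
m\ge C(1+\mu)^{1+C(kH)^2}\log(e+\mu)\,\log\frac{2+1/\sigma_*}{\tol}.
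\]
\item[(c)] $\eps=0$, $\eta=k$, $k^3h^2$ is sufficiently small, $\sigma_*\sim1/k$ is given by Lemma \ref{lem:fine}, and $\mu\sim k^3H^2$, $\sigma'$ and $m$ are as in (b).
\end{itemize}
\end{corollary}

\begin{proof}
In (a), $K\sim(1+\mu)^2\lesssim\sigma^{-2}$ and $\eps\Hsub^2\le\sigma$, so $K^{C\eps\Hsub^2}\lesssim1$. The prefactor in Theorem \ref{thm:main1} is $\lesssim(1+kH/\sigma)^5$.

In (b) and (c), $\sigma'\le2\sigma_*+1\lesssim1$, \eqref{eq:shift} holds, and $\sigma'/\sigma_*\lesssim(1+\mu)\log(e+\mu)$. Moreover $\beta/\sigma'\le\beta+1/\log(e+\mu)$, so $(\sigma'/\sigma_*)^{C\beta/\sigma'}\lesssim(1+\mu)^{2C\beta}$. Now apply Theorem \ref{thm:main2}.
\end{proof}

\section{Sharpness on the unit square}\label{sec:lower}

Let $\Omega=(0,1)^2$. The coarse and fine meshes consist of squares of side $H=1/J$ and $h=H/n$, $n\ge2$, all cut along the same diagonal, and both carry piecewise-linear elements. The subdomains are the coarse squares, extended on each side by $\delta\in\{h,2h,\dots,H\}$ and intersected with $\Omega$. The parameter $\eta$ satisfies \eqref{eq:param}. Put $b=(kH)^2$ and $s=b+\sigma'$.

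\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Fix $n$, $\delta/H$, $b>0$, $\sigma$ and $\sigma'$ with
\[
0<\sigma\le\sigma',\qquad 2\sigma\le s\le c,
\]
and let $J\to\infty$, so that $k=b^{1/2}J\to\infty$. For every $m$, left-preconditioned GMRES in the $D_k$ inner product satisfies
\[
\liminf_{J\to\infty}\ \sup_{\br^0\ne0}\frac{\|\br^m\|_{D_k}}{\|\br^0\|_{D_k}}\ \ge\ \exp\Big(-Cm\,\frac{\sigma\sigma'}{(b+\sigma')^2}\Big).
\]
\end{theorem}

The condition $2\sigma\le s$ holds whenever $\mu=b/\sigma\ge1$. The quantity $(b+\sigma')^2/(\sigma\sigma')$ equals $(1+\mu)^2$ for $\sigma'=\sigma$ and is always at least $4\mu$. This gives the lower bounds stated in \S\ref{sec:intro}. The rest of the section proves the theorem.

\subsection{The Bloch symbol}
Rescale so that $H=1$, $k^2=b$ and $\Omega=(0,J)^2$. This leaves $\|\cdot\|$ and $Q$ unchanged. We first extend the meshes and subdomains periodically to $\mathbb R^2$, where the forms have no boundary term.

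For $\xi\in\mathbb C$ with $|\xi|\le1$, let $\cW_\xi$ be the space of fine-mesh functions with $v(\cdot+j)=e^{\ri\xi j_1}v$ for all $j\in\mathbb Z^2$. We norm it by $\|\cdot\|$ over $(0,1)^2$, and use the nodal values in $[0,1)^2$ as coordinates. Let $\Psi$ be the coarse hat function at the origin, and let $\Phi_\xi\in\cW_\xi$ be the coarse interpolant of $e^{\ri\xi x_1}$. Since $\Phi_\xi$ depends only on $x_1$, a one-dimensional calculation gives
\begin{equation}\label{eq:disp}
a(\Phi_\xi,\Psi)=m_\xi\big(\omega(\xi)-b(1+\ri\sigma)\big),
\end{equation}
where
\[
m_\xi=\frac{2+\cos\xi}3,\qquad\omega(\xi)=\frac{2-2\cos\xi}{m_\xi}=\xi^2+\frac{\xi^4}{12}+O(\xi^6).
\]
For $|t|\le1/2$, define $\xi=\xi(t)$ by $\omega(\xi)=b(1+t)$, taking the root near $\sqrt{b(1+t)}$. It is holomorphic in $t$, real for real $t$, and $O(b^{1/2})$.

Let $\cV_*$ be the local space on $(-\delta,1+\delta)^2$, and let $Q_*$ be the corresponding operator \eqref{eq:Ql}. On $\cW_\xi$, the sum of the local operators and the full Schwarz operator act as
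\[
Tv=\sum_{j\in\mathbb Z^2}e^{\ri\xi j_1}(Q_*v)(\cdot-j),\qquad\widehat Q(t)v=Tv+\frac{a(v,\Psi)}{b\,m_\xi\,(t-\ri\sigma')}\,\Phi_\xi .
\]
On $\cV_*$ we have $a'=(\cdot,\cdot)_{1,k}+O(b)$, so $\|T\|\lesssim1$. The matrix $\widehat Q(t)$ is holomorphic except for at most a simple pole at $t=\ri\sigma'$.

\begin{lemma}\label{lem:symbol}
There are absolute positive constants $t_1$, $c_3$, $C_3$ and $R_0\ge2$ such that the following hold for $s$ small.
\begin{itemize}
\item[(i)] $\widehat Q(t_0)$ is singular at a point $t_0$ with $|t_0|\lesssim s$, $0<\Im t_0\lesssim\sigma$ and $|t_0-\ri\sigma'|\gtrsim s$.
\item[(ii)] On $\{|t|\le t_1,\ |z|\ge R_0\}$ there is a holomorphic function $\gamma$ with $c_3\le|\gamma|\le C_3$ such that, for $t\neq\ri\sigma'$, $z$ is an eigenvalue of $\widehat Q(t)$ if and only if
\[
\chi(t,z):=z(z-1)(t-\ri\sigma')-\ri\rho z-b\,\gamma(t,z)=0 .
\]
\end{itemize}
\end{lemma}

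\begin{proof}
(i) By \eqref{eq:disp} on the fine mesh, the fine interpolant $v$ of $e^{\ri\xi x_1}$ satisfies $a(v,\phi)=0$ for all fine hat functions $\phi$ when $n^2\omega(\xi/n)=b(1+\ri\sigma)$. In that case $\widehat Qv=0$. For small $\xi$ we can write $\omega(\xi)=g_n(n^2\omega(\xi/n))$. Here $g_n$ is holomorphic in a fixed disc and real on the real axis, and
\[
g_n(y)=y+\tfrac1{12}(1-n^{-2})y^2+O(y^3)
\]
uniformly in $n$. So $t_0=g_n(b(1+\ri\sigma))/b-1$ satisfies $\Re t_0\sim b$ and $\Im t_0=\sigma(1+O(b))$. It follows that $|t_0-\ri\sigma'|\gtrsim b+\rho=s-\sigma\ge s/2$.

(ii) For $y\in\cV_*$ let
\[
\cJ(y)=\sum_{j\in\mathbb Z}\int y(j,x_2)\,dx_2-\int_{\mathbb R^2}y .
\]
The trace and Friedrichs inequalities give $\|\cJ\|\lesssim1$. Testing with the fine interpolant of $x_1(1-x_1)x_2(1-x_2)$ on the unit square, extended by zero, gives $\|\cJ\|\gtrsim1$. The jump of $\partial_1\Phi_\xi$ at $x_1=j$ is $-e^{\ri\xi j}m_\xi b(1+t)$. Integration by parts therefore gives, with $\epsilon=b^{1/2}+|t|+\sigma$,
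\[
a(\Phi_{\pm\xi},\overline y)=b\big(\cJ(y)+O(\epsilon)\|y\|\big),\qquad y\in\cV_* .
\]
Hence $Q_*\Phi_\xi=b(y_\cJ+O(\epsilon))$, where $y_\cJ$ is the real Riesz representative of $\cJ$. By translation invariance and the symmetry of $a$, we have $a(Tv,\Psi)=a(\Phi_{-\xi},\overline{Q_*v})$ for $v\in\cW_\xi$. Thus
\[
\|T\Phi_\xi\|\lesssim b,\qquad|a(Tv,\Psi)|\lesssim b\|v\|,\qquad a(T\Phi_\xi,\Psi)=b^2\big(\|\cJ\|^2+O(\epsilon)\big).
\]
For $|z|\ge2\|T\|$ define
\[
\gamma=\frac{a\big(T\Phi_\xi+T(z-T)^{-1}T\Phi_\xi,\Psi\big)}{b^2m_\xi}=\|\cJ\|^2+O(\epsilon+|z|^{-1}).
\]
This has the stated bounds when $t_1$ and $s$ are small and $R_0$ is large. Since $\widehat Q-T$ has range in the span of $\Phi_\xi$, the number $z$ is an eigenvalue exactly when $b\,m_\xi(t-\ri\sigma')=a((z-T)^{-1}\Phi_\xi,\Psi)$. Insert $(z-T)^{-1}=z^{-1}+z^{-2}T+z^{-2}T(z-T)^{-1}T$ and \eqref{eq:disp} to obtain $\chi=0$.
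\end{proof}

\subsection{Polynomials on the Bloch spectrum}
Let $\Sigma$ be the union of the spectra of $\widehat Q(t)$ over real $t\in[-t_1,t_1]$. It is compact.

\begin{lemma}\label{lem:cheb}
Every $p\in\cP_m$ satisfies $\max_\Sigma|p|\ge\exp(-Cm\sigma\sigma'/s^2)$.
\end{lemma}

\begin{proof}
\emph{Step 1: location of the eigenvalues.} Take $R=R_0$ if $\rho R_0\le c_3b/2$, and $R=4C_3R_0/c_3$ otherwise. In both cases $|\ri\rho z+b\gamma|\gtrsim b+\rho\ge s/2$ on $|z|=R$. So there are absolute constants $c_4\le1$ and $L\ge8$ such that
\begin{align}
\chi(t,z)&\ne0\quad\text{if }|t-\ri\sigma'|\le c_4s\text{ and }|z|=R,\label{eq:inner}\\
\chi(t,z)&\ne0\quad\text{if }|t|=Ls\text{ and }|z|\ge R.\label{eq:outer}
\end{align}
We take $L$ large enough that $|t_0|\le Ls/2$, and $s$ small enough that $Ls<t_1$.

Let $\Sigma'$ be the union of the spectra of $\widehat Q(t)$ over the circle $|t-\ri\sigma'|=c_4s$. For $|z|\ge R$ and $z\notin\Sigma'$, the number of zeros of $\chi(\cdot,z)$ inside this circle is locally constant in $z$. It is $0$ for $|z|=R$ by \eqref{eq:inner}, and $1$ for large $|z|$ by Rouch\'e's theorem. Hence $\Sigma'$ separates $\{|z|=R\}$ from $\infty$, and the maximum principle gives
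\begin{equation}\label{eq:surround}
\max_{|z|\le R}|p(z)|\le\max_{\Sigma'}|p| .
\end{equation}

\emph{Step 2: subharmonicity.} Fix $\tau>\max_\Sigma|p|$ and set
\[
V(t)=\log\frac{\operatorname{spr}p(\widehat Q(t))}\tau,\qquad\cM=\max_{|z|\le R}\log^+\frac{|p(z)|}\tau,
\]
where $\operatorname{spr}$ is the spectral radius. The logarithm of the spectral radius of a holomorphic matrix function is subharmonic \cite{Ve}. So $V$ is subharmonic in the lower half of the disc $|t|<Ls$. The pole of $p(\widehat Q(t))$ has order at most $m$, so $V+m\log|(t-\ri\sigma')/(t+\ri\sigma')|$ is subharmonic in the upper half. Each of these functions is at most $0$ on the real diameter and, by \eqref{eq:outer}, at most $\cM$ on its arc.

The harmonic measure of the arc of the unit half-disc at a point $y$ is $\frac2\pi\arctan\frac{2|\Im y|}{1-|y|^2}$, which is at most $2|\Im y|$ for $|y|\le1/2$. Also $|t+\ri\sigma'|^2=|t-\ri\sigma'|^2+4\sigma'\Im t$. Therefore
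\begin{equation}\label{eq:V}
V(t)\le2|\Im t|\Big(\frac{m\sigma'}{|t-\ri\sigma'|^2}+\frac{\cM}{Ls}\Big),\qquad|t|\le Ls/2 .
\end{equation}
On the circle $|t-\ri\sigma'|=c_4s$ we have $|t|\le2s$. So \eqref{eq:surround} and \eqref{eq:V} give $\cM\le Cm\sigma'/s+\cM/2$, that is, $\cM\lesssim m\sigma'/s$. Since $\widehat Q(t_0)$ is singular and $p(0)=1$, Lemma \ref{lem:symbol}(i) and \eqref{eq:V} now give $-\log\tau\le V(t_0)\le Cm\sigma\sigma'/s^2$.
\end{proof}

\subsection{Return to the bounded domain}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In this proof, implied constants may depend on all the fixed parameters, but not on $J$. Let $z\in\Sigma$, with a Bloch eigenvector $v$ at a real $\xi$. Then $zv=Tv+y$, where $y$ is a multiple of $\Phi_\xi$ and $a'(y,\cdot)=a(v,\cdot)$ on all coarse hat functions.

Take a square of side $\sim J$ inside $(0,J)^2$, at distance $\sim J$ from the boundary. Define $v^J\in\cV^h$ and $y^J\in\cV_0$ by keeping the fine nodal values of $v$, respectively the coarse nodal values of $y$, in this square and setting the others to zero. Then $\|v^J\|\sim J$. By locality, $\|Tv^J+y^J-zv^J\|=O(J^{1/2})$. The values of $a(v^J,\cdot)-a'(y^J,\cdot)$ on the coarse hat functions are bounded, and all but $O(J)$ of them vanish. Coercivity of $a'$ gives $\|Q_0v^J-y^J\|=O(J^{1/2})$. Hence
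\begin{equation}\label{eq:weyl}
\|(Q-z)v^J\|/\|v^J\|\to0 .
\end{equation}
By Lemma \ref{lem:crude}, $Q$ and $Q^{-1}$ are bounded uniformly in $J$. In particular $0\notin\Sigma$.

We finish as in the theory of GMRES for normal matrices \cite{GG,Jo}. Let $\tau_*=\min_{p\in\cP_m}\max_\Sigma|p|>0$, attained at $p_*$. By the characterisation of best uniform approximation \cite{RS}, there are distinct points $z_1,\dots,z_I\in\Sigma$ with $|p_*(z_i)|=\tau_*$, and weights $\alpha_i>0$ summing to $1$, such that $\sum_i\alpha_i\overline{p_*(z_i)}(p-p_*)(z_i)=0$ for all $p\in\cP_m$. Consequently
\[
|p|_\alpha^2:=\sum_i\alpha_i|p(z_i)|^2\ge\tau_*^2\qquad\text{for all }p\in\cP_m .
\]
As the $z_i$ are nonzero, this forces $I>m$. So $|\cdot|_\alpha$ is a norm on the polynomials of degree at most $m$.

Choose unit vectors $v_i^J$ satisfying \eqref{eq:weyl} for $z_i$, with disjoint supports, and put $r^0=\sum_i\alpha_i^{1/2}v_i^J$. Then $\|r^0\|=1$, and $Q^jr^0-\sum_i\alpha_i^{1/2}z_i^jv_i^J\to0$ for each $j\le m$. It follows that
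\[
\|p(Q)r^0\|\ge(1-o(1))|p|_\alpha\ge(1-o(1))\tau_*
\]
uniformly over $p\in\cP_m$. Lemma \ref{lem:cheb} completes the proof.
\end{proof}

\end{document}
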